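# CONVERGENCE TO INFEASIBLE POINTS IN REDUCED BFGS METHODS WITH PIECEWISE LINE-SEARCH: CONVEX EXAMPLES OF LEAST DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilbert's reduced quasi-Newton method for equality constrained optimization realizes generalized Wolfe conditions along a piecewise linear path. Its global convergence proof assumes that the matrices and their inverses are bounded. We show that, for BFGS updates, this assumption cannot be dropped, even with a $C^\infty$ strictly convex objective and one linear constraint: the iterates can converge to a point that violates the constraint. When the matrix is updated at every iteration, this happens with five degrees of freedom for the plain search and with three for the search with resetting. Both numbers are the least possible. With fewer degrees of freedom, the iterates have a feasible accumulation point, even for nonconvex problems with nonlinear constraints, provided the searches stay in a compact set of regular points and the reduced displacements are bounded. Under the same assumptions, the plain search has this property in any dimension if its steps satisfy the strong form of the curvature condition.

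**Key words.** BFGS formula, constrained optimization, counterexample, feasibility, piecewise line-search, reduced quasi-Newton, Wolfe conditions

**AMS subject classifications.** Primary, 90C53; Secondary, 65K05, 90C30, 90C55

## 1. Introduction

For an unconstrained smooth convex function with bounded level sets, the BFGS method with a Wolfe line-search converges without any assumption on the generated matrices. Powell's proof [12] compares two quantities. Convexity limits the growth of the trace of the matrices, while the Wolfe curvature condition makes their determinant grow whenever the step-size is small. Hence the step-sizes cannot tend to zero.

We examine what is left of this mechanism for the problem

$$\min\{f(x): c(x)=0,\ x\in\Omega\},\tag{1.1}$$

where $\Omega\subset\mathbb R^n$ is open and the Jacobian $A(x)$ of $c:\Omega\to\mathbb R^m$ has full row rank. The problem has $N=n-m$ *degrees of freedom*. Let $Z^-(x)$ be a basis of the null space of $A(x)$, let $A^-(x)$ be a right inverse of $A(x)$, and let $g=Z^{-\top}\nabla f$ be the reduced gradient. A reduced quasi-Newton method leaves the iterate $x_k$ along

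$$d_k=t_k+r_k,\qquad t_k=-Z^-(x_k)B_k^{-1}g(x_k),\qquad r_k=-A^-(x_k)c(x_k),$$

where $B_k$ is symmetric positive definite of order $N$.

Gilbert [7] designed a piecewise line-search (PLS) that starts along $d_k$, decreases an exact penalty function, and realizes a curvature condition on $g$. The BFGS formula then keeps $B_k$ positive definite. He also introduced a version with resetting (PLS-rst), which gave the best results in his experiments. In contrast with his earlier method [5], tangential and transversal moves are made together, so that an iteration can be completed with one linearization of the constraints.

Feasibility then depends on the matrices. If $c$ is affine, a step-size $\alpha$ multiplies $c$ by $1-\alpha$, and long tangential components might force the step-sizes to be summable. Proposition 4.2 of [7] excludes this by assuming that $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded. Its proof does not use the curvature condition. In view of Powell's theorem, one may hope that this condition makes the assumption unnecessary, at least for convex problems.

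We show that the answer depends on $N$. Suppose that an update is requested at every iteration.

- If $N\ge5$ for PLS, or $N\ge3$ for PLS-rst, there is a problem with one linear constraint on which the iterates converge to an infeasible point. Its objective is $C^\infty$ and coercive, and its Hessian is bounded and positive definite at every point but one (Theorem 3.4).
- If $N\le4$ for PLS, or $N\le2$ for PLS-rst, then $\liminf\|c(x_k)\|=0$, without convexity and without bounds on the matrices (Theorem 4.4). We assume here that the searches stay in a compact subset of $\Omega$ and that the reduced displacements are bounded. Both assumptions hold when the generated points converge in $\Omega$.
- Under the same assumptions, PLS gives $\liminf\|c(x_k)\|=0$ for every $N$ if its steps satisfy the strong curvature condition.

The number five comes from a balance between eigenvalues. To multiply the largest eigenvalue of $B_k^{-1}$ by $M$ in a lasting way, the plain search must multiply $\det B_k$ by about $M^2$. The other $N-1$ eigenvalues of $B_k$ then share a factor $M^3$, whereas the Lipschitz continuity of $g$ allows each of them a factor of about $M$. This leaves room only if $N-1>3$.

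Other analyses that avoid bounds on the matrices rely on hypotheses that exclude our examples. Byrd and Nocedal [2] and Xie and Byrd [14] prove global convergence of reduced BFGS methods under uniform positive curvature conditions. Gilbert [6] supposes convergence to a nondegenerate solution. Jin and Yu [8] obtain global rates for linearly constrained convex problems from a feasible starting point. On the negative side, the BFGS examples of Dai [3], Mascarenhas [9], and Diao [4] are unconstrained and nonconvex, and their iterates do not converge. Wächter and Biegler [13] showed that line-search interior point methods can stall at infeasible points. In their example the steps are cut by bound constraints, which are absent here.

From [3, 9] we borrow the practice of prescribing a run first and fitting a function to it afterwards; see Bolte and Pauwels [1] for its use with convex functions. The comparison between norm and determinant in section 4 is Powell's [12].

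Section 2 states the algorithm. The examples are built in section 3, and section 4 proves that their dimension cannot be lowered.

## 2. Hypotheses and notation

We assume that $f$ and $c$ have locally Lipschitz derivatives on $\Omega$, that $Z^-$ is locally Lipschitz, and that $A^-$ is continuous. Euclidean and spectral norms are written $|\cdot|$, and $(e_i)$ is the canonical basis. We set $g_k=g(x_k)$, $c_k=c(x_k)$, and

$$\lambda=-A^{-\top}\nabla f,\qquad \Theta_\sigma=f+\sigma\|c\|,$$

where $\|\cdot\|$ is a norm on $\mathbb R^m$ with dual norm $\|\cdot\|_D$. The symbols $Z^{-\top}$ and $A^{-\top}$ denote the transposes of $Z^-$ and $A^-$. The letter $C$ stands for positive constants that do not depend on the running indices.

The algorithm uses constants $\omega_1,\omega_2\in(0,1)$, $0<\beta\le\beta'<1$, $0<\tau_{\min}\le\tau_{\max}$, and $\bar\sigma>0$. Iteration $k\ge0$ receives a nonstationary point $x_k$, a matrix $B_k$, and $\sigma_k\ge\|\lambda(x_k)\|_D+\bar\sigma$. It sets $h_k=-B_k^{-1}g_k$ and $x_k^0=x_k$, and runs the following stage for $i=0,1,\dots$.

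1. Take $\tau_k^i\in[\tau_{\min},\tau_{\max}]$ and $d_k^i=\tau_k^iZ^-(x_k^i)h_k-A^-(x_k^i)c(x_k^i)$.
2. Try step-sizes, starting with $1$, each being between $\beta$ and $\beta'$ times the previous one. Let $\alpha_k^i$ be the first for which $x_k^{i+1}=x_k^i+\alpha_k^id_k^i$ is in $\Omega$ and
$$\Theta_{\sigma_k}(x_k^{i+1})\le\Theta_{\sigma_k}(x_k^i)+\omega_1\alpha_k^i\,\Theta'_{\sigma_k}(x_k^i;d_k^i).\tag{2.1}$$
3. If $i=0$ and the update criterion is not met, end the iteration without update.
4. For PLS, let $l=0$. For PLS-rst, let $l$ be the largest index in $\{0,\dots,i\}$ that minimizes $g(x_k^l)^\top h_k$. If
$$g(x_k^{i+1})^\top h_k\ge\omega_2\,g(x_k^l)^\top h_k,\tag{2.2}$$
set $l_k=l$ and end the iteration with an update (omitted if $g_k=0$).
5. If $\sigma_k<\|\lambda(x_k^{i+1})\|_D+\bar\sigma$, end the iteration without update.

If the iteration has $i_k$ stages, then $x_{k+1}=x_k^{i_k}$. An update uses

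$$\gamma_k=g_{k+1}-g(x_k^{l_k}),\qquad \delta_k=a_kh_k,\qquad a_k=\sum_{i=l_k}^{i_k-1}\tau_k^i\alpha_k^i,$$

$$B_{k+1}=B_k-\frac{B_k\delta_k\delta_k^\top B_k}{\delta_k^\top B_k\delta_k}+\frac{\gamma_k\gamma_k^\top}{\gamma_k^\top\delta_k}.\tag{2.3}$$

The vector $\delta_k$ is the *reduced displacement*. Following Mayne and Polak [10], $\sigma_k$ is kept if it is at least $\|\lambda(x_{k+1})\|_D+\bar\sigma$. Otherwise it is replaced by the larger of this number and $2\sigma_k$.

This is the method of [7], with the form of the descent test used in the experiments of that paper. Our $\alpha_k^i$ are the increments of the cumulated step-sizes of [7]. By *standard tuning* we mean $\tau_k^i=1$ and the trials $1,\beta,\beta^2,\dots$.

The theory of [7] allows any update criterion, including "always update." Its experiments use

$$|r_k|\le\mu\,|x_{k'}^1-x_{k'}|\,|t_k|,\tag{2.4}$$

where $\mu>0$ and $k'$ is the last but one iteration with an update.

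Each stage starts with $g(x_k^i)^\top h_k\le0$ and $\sigma_k\ge\|\lambda(x_k^i)\|_D+\bar\sigma$. Therefore (see [7, (2.3)]),

$$\Theta'_{\sigma_k}(x_k^i;d_k^i)=\tau_k^ig(x_k^i)^\top h_k+\lambda(x_k^i)^\top c(x_k^i)-\sigma_k\|c(x_k^i)\|\le-\bar\sigma\|c(x_k^i)\|.\tag{2.5}$$

At an iteration with an update, we put

$$\rho_k=-g_k^\top h_k=h_k^\top B_kh_k,\qquad R_k=\gamma_k^\top h_k/\rho_k.$$

For both searches, (2.2) gives $R_k\ge1-\omega_2$. The classical properties of (2.3) read

$$\det B_{k+1}=\frac{R_k}{a_k}\det B_k,\qquad |B_{k+1}|\le|B_k|+\frac{|\gamma_k|^2}{a_kR_k\rho_k}.\tag{2.6}$$

## 3. The examples

In this section $x=(u,v)\in\Omega=\mathbb R^N\times\mathbb R$, the norm on $\mathbb R$ is the absolute value, and

$$c(u,v)=v,\qquad Z^-=\begin{pmatrix}I\\0\end{pmatrix},\qquad A^-=\begin{pmatrix}0\\1\end{pmatrix}.\tag{3.1}$$

Thus $g=\nabla_uf$ and $\lambda=-\partial_vf$. With the standard tuning, a stage with reduced direction $h$ and step-size $\alpha$ maps $(u,v)$ to $(u+\alpha h,(1-\alpha)v)$.

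We treat three variants together and attach two exponents to each of them.

| Variant | Search | Updates | $\kappa_1$ | $\kappa_2$ | Dimension |
|---|---|---|---|---|---|
| A | PLS | all iterations | 4 | 15 | $N\ge5$ |
| B | PLS-rst | all iterations | 2 | 3 | $N\ge3$ |
| C | PLS | even iterations | 2 | 3 | $N\ge3$ |

In each case the last column is equivalent to

$$\kappa_2<(N-1)\kappa_1.\tag{3.2}$$

We fix a positive integer power $q$ of $\beta$ such that $q<1-\beta$.

As long as step 5 does not intervene, the matrices and the reduced directions depend on $f$ only through the step-sizes and the reduced gradients. We prescribe these in sections 3.1 and 3.2 and construct $f$ afterwards.

### 3.1. Planar cells

A *cell* consists of two consecutive stages with $N=2$. It starts at the beginning of an iteration (an even one in variant C) with the matrix $I$ and the reduced gradient $\hat g_0=-e_1$, so that its first direction is $\hat h_0=e_1$. Its step-sizes are $\varepsilon$ and $\hat\alpha_1$. Its stages end with the reduced gradients $\hat g_1$ and $\hat g_2=-\theta e_1$. We write $\hat h_1$ for the direction of the second stage and $\hat B=\hat H^{-1}$ for the matrix at the end of the cell.

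In this subsection, constants depend only on $q$ and $\omega_2$, and $a\asymp b$ means that $a/b$ lies between two positive constants.

**PROPOSITION 3.1.** *Let $\varepsilon>0$ be small enough and $\varepsilon^2\le\varepsilon'\le\varepsilon$. For each variant, one can choose $\hat g_1$, $\theta\in(0,\omega_2)$, and $\hat\alpha_1\in\{q\varepsilon,q\varepsilon^3,q\varepsilon^5\}$ such that the second stage ends an iteration (an odd one in variant C) and*

$$\hat\alpha_1\hat h_1=q\varepsilon(e_1+\xi e_2)\ \text{ with }|\xi|\le1,\qquad|\hat g_1|\le C\varepsilon^{-7},\tag{3.3}$$

$$\hat H_{11}\asymp\varepsilon^{-\kappa_1},\qquad\hat B_{22}\asymp\varepsilon^{-\kappa_2},\qquad|\hat H_{12}|\le\hat H_{11},\tag{3.4}$$

$$\varepsilon'\theta\hat H_{11}=q^2\varepsilon.\tag{3.5}$$

*Proof.* We first let $\theta$ vary in $[0,\omega_2]$. All estimates are uniform in $\theta$.

*Variant A.* Put $M=\varepsilon^{-4}$, $R=\varepsilon^{-5}$, $\zeta=(M+\varepsilon(R-1)/R)^{1/2}$, and

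$$\hat g_1=(R-1,\,R\zeta),\qquad\hat\alpha_1=q\varepsilon^5.$$

Since $\hat g_1^\top\hat h_0>0$, the first stage satisfies (2.2). The pair $\gamma=R(1,\zeta)$, $\delta=\varepsilon e_1$ gives

$$B'=e_2e_2^\top+\frac R\varepsilon\begin{pmatrix}1\\ \zeta\end{pmatrix}\begin{pmatrix}1\\ \zeta\end{pmatrix}^{\!\top},\qquad\det B'=\varepsilon^{-6},\qquad|B'|\le C\varepsilon^{-10}.$$

The definition of $\zeta$ shows that $B'(M,-\zeta)=-\hat g_1$. Hence $\hat h_1=(M,-\zeta)$ and (3.3) holds. Moreover,

$$\hat g_1^\top\hat h_1=-(2M-\varepsilon),\qquad\hat g_2^\top\hat h_1=-\theta M,$$

so that the second stage also satisfies (2.2). Its pair is $\gamma'=-(R-1+\theta,R\zeta)$, $\delta'=\hat\alpha_1\hat h_1$, with

$$\gamma'^\top\delta'=q\varepsilon^5\big((2-\theta)M-\varepsilon\big)\asymp\varepsilon.$$

By (2.3), $\hat B=S+\gamma'\gamma'^\top/\gamma'^\top\delta'$ with $0\preceq S\preceq B'$. Together with (2.6), this yields

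$$\hat B_{11}\le C\varepsilon^{-11},\qquad\hat B_{22}\asymp\varepsilon^{-15},\qquad\det\hat B\asymp\varepsilon^{-11}.$$

*Variant B.* Take $\hat g_1=(-2,-1/\varepsilon)$ and $\hat\alpha_1=q\varepsilon$. The test (2.2) fails at the first stage, so the search continues with $\hat h_1=e_1$. It succeeds at the second stage with $l=1$. The pair is $\gamma=(2-\theta,1/\varepsilon)$, $\delta=q\varepsilon e_1$, and $\hat B=e_2e_2^\top+\gamma\gamma^\top/\gamma^\top\delta$. Thus (3.3) holds, $\hat B_{11}=\det\hat B\asymp\varepsilon^{-1}$, and $\hat B_{22}\asymp\varepsilon^{-3}$.

*Variant C.* Take $\hat g_1=(0,1/\varepsilon)$ and $\hat\alpha_1=q\varepsilon^3$. The first stage satisfies (2.2), with the pair $\gamma=(1,1/\varepsilon)$, $\delta=\varepsilon e_1$. The second stage is an iteration without update. Hence $\hat B=e_2e_2^\top+\gamma\gamma^\top/\varepsilon$ and $\hat h_1=(\varepsilon^{-2},-\varepsilon^{-1})$. Again (3.3) holds, $\hat B_{11}=\det\hat B=\varepsilon^{-1}$, and $\hat B_{22}\asymp\varepsilon^{-3}$.

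In all cases, (3.4) follows from

$$\hat H_{11}=\frac{\hat B_{22}}{\det\hat B},\qquad\frac{|\hat H_{12}|}{\hat H_{11}}=\frac{|\hat B_{12}|}{\hat B_{22}}\le\Big(\frac{\hat B_{11}}{\hat B_{22}}\Big)^{1/2}.$$

Finally, $\theta\hat H_{11}$ is continuous in $\theta$ and vanishes at $\theta=0$. It exceeds $1/\varepsilon$ at $\theta=\omega_2$, because $\kappa_1\ge2$. Since $0<q^2\varepsilon/\varepsilon'\le1/\varepsilon$, some $\theta\in(0,\omega_2)$ satisfies (3.5). $\square$

### 3.2. Assembling the cells

We now place cells in the planes $(e_1,e_i)$, with $i$ running cyclically through $2,\dots,N$. All stages are numbered consecutively by $j\ge0$. The step-size, the initial reduced gradient, and the reduced direction of stage $j$ are written $\tilde\alpha_j$, $\tilde g_j$, and $\tilde h_j$.

Cell $s$ consists of the stages $2s$ and $2s+1$. It uses $(\varepsilon,\varepsilon')=(\varepsilon_s,\varepsilon_{s+1})$, where

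$$\varepsilon_s=\varepsilon_0\,q^{s^2}.$$

The number $\varepsilon_0\le q^2$ is an integer power of $\beta$, so small that Proposition 3.1 applies and gives $\hat H_{11}\ge4$ and $\hat B_{22}\ge1$ in every cell. Note that $\varepsilon_s^2\le\varepsilon_{s+1}\le\varepsilon_s$.

**PROPOSITION 3.2.** *Suppose that (3.2) holds and that $B_0=I$. One can prescribe reduced gradients $\tilde g_j$ and step-sizes $\tilde\alpha_j\le\varepsilon_{\lfloor j/2\rfloor}$, which are integer powers of $\beta$, such that*

$$\tilde\alpha_j\,e_1^\top\tilde h_j=(1-q)q^j,\qquad|\tilde\alpha_j\tilde h_j|\le Cq^j,\tag{3.6}$$

$$e^{-C(j+1)^2}\le\tilde\alpha_j\le e^{-(j+1)^2/C},\qquad|\tilde g_j|\le Ce^{-j^3/C}.\tag{3.7}$$

*Proof. Step 1: the induction.* We arrange that cell $s$ starts with the inverse matrix $J_sJ_s^\top$, where

$$J_s=(I+b_se_1^\top)\operatorname{diag}\big(\pi_{s,1}^{1/2},\pi_{s,2}^{-1/2},\dots,\pi_{s,N}^{-1/2}\big),\qquad e_1^\top b_s=0,\quad\pi_{s,i}\ge1,$$

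and with the reduced gradient

$$\tilde g_{2s}=-\frac{(1-q)q^{2s}}{\varepsilon_s\pi_{s,1}}\,e_1.\tag{3.8}$$

Initially $b_0=0$ and $\pi_{0,i}=1$.

Let $\nu_s=(1-q)q^{2s}/(\varepsilon_s\pi_{s,1}^{1/2})$ and consider the substitution

$$h=\nu_sJ_s\hat h,\qquad J_s^\top g=\nu_s\hat g,\qquad J_s^\top BJ_s=\hat B.$$

It preserves the relation $h=-B^{-1}g$, the test (2.2), and the formula (2.3). Since $J_s^\top e_1=\pi_{s,1}^{1/2}e_1$, it turns the current matrix and gradient into $I$ and $-e_1$. We may therefore run the cell of Proposition 3.1 in the plane $(e_1,e_i)$, where $i=2+(s\bmod(N-1))$. The transformed matrices remain equal to the identity on the orthogonal complement of this plane.

In the plane, with $\hat b=\hat H_{12}/\hat H_{11}$,

$$\hat H=\begin{pmatrix}1&0\\ \hat b&1\end{pmatrix}\begin{pmatrix}\hat H_{11}&0\\0&1/\hat B_{22}\end{pmatrix}\begin{pmatrix}1&\hat b\\0&1\end{pmatrix}.$$

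The new inverse matrix is thus $J_{s+1}J_{s+1}^\top$, where

$$\pi_{s+1,1}=\hat H_{11}\pi_{s,1},\qquad\pi_{s+1,i}=\hat B_{22}\pi_{s,i},\qquad b_{s+1}=b_s+\frac{\hat b}{(\pi_{s,1}\pi_{s,i})^{1/2}}\,e_i,\tag{3.9}$$

and the other diagonal factors are unchanged. The new gradient is $\theta\tilde g_{2s}$. By (3.5), it satisfies (3.8) with $s+1$ in place of $s$.

*Step 2: the displacements.* Since $|\hat b|\le1$ and $\pi_{s,1}\ge4^s$, we have $|b_s|\le2$. By (3.3),

$$\tilde\alpha_{2s}\tilde h_{2s}=(1-q)q^{2s}(e_1+b_s),$$

$$\tilde\alpha_{2s+1}\tilde h_{2s+1}=(1-q)q^{2s+1}\Big(e_1+b_s+\frac{\xi}{(\pi_{s,1}\pi_{s,i})^{1/2}}\,e_i\Big).$$

This proves (3.6). Both step-sizes lie in $[q\varepsilon_s^5,\varepsilon_s]$, which gives the first part of (3.7).

*Step 3: the gradients.* The number $\pi_{s,1}$ changes in every cell, while $\pi_{s,i}$ for $i\ge2$ changes in one cell out of $N-1$. Hence (3.4) and (3.9) give

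$$\log\pi_{s,1}=\kappa_1|\log q|\frac{s^3}3+O(s^2),\qquad\log\pi_{s,i}=\frac{\kappa_2}{N-1}|\log q|\frac{s^3}3+O(s^2).$$

On the other hand, by (3.3),

$$|\tilde g_{2s}|+|\tilde g_{2s+1}|\le C\nu_s|J_s^{-1}|\,\varepsilon_s^{-7}\le C\varepsilon_s^{-8}\max_{i\ge2}\Big(\frac{\pi_{s,i}}{\pi_{s,1}}\Big)^{1/2}.$$

As $|\log\varepsilon_s|=O(s^2)$, inequality (3.2) yields the second part of (3.7). $\square$

### 3.3. Convex interpolation

The points that we want the algorithm to visit are $\tilde x_j=(u_j,v_j)$, where

$$u_j=-\sum_{i\ge j}\tilde\alpha_i\tilde h_i,\qquad v_j=\prod_{i<j}(1-\tilde\alpha_i).$$

By (3.6) and (3.7), $e_1^\top u_j=-q^j$ and $v_j$ decreases from $1$ to a limit $\bar v>0$. With $\bar x=(0,\bar v)$, we have $|\tilde x_j-\bar x|\le Cq^j$.

No convexity relation has been imposed between the $u_j$ and the $\tilde g_j$. None is needed, because the points lie on different slices $v=v_j$ and the gradients are much smaller than the gaps between these slices.

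**PROPOSITION 3.3.** *There is a convex function $f_0\in C^\infty(\mathbb R^{N+1})$, whose Hessian is bounded and is uniformly positive definite outside any neighborhood of $\bar x$, such that*

$$\nabla_uf_0(\tilde x_j)=\tilde g_j,\qquad f_0(\tilde x_{j+1})-f_0(\tilde x_j)\le C\tilde\alpha_j\qquad(j\ge0).\tag{3.10}$$

*Proof. Step 1: a flat convex term.* Let

$$\varphi(x)=\int_0^{|x-\bar x|^2}e^{-1/t}\,dt.$$

This function is $C^\infty$. Its Hessian is bounded and, for $x\ne\bar x$, at least $2e^{-1/|x-\bar x|^2}I$. Its value and gradient at $\tilde x_j$ are bounded by $C\exp(-q^{-2j}/C)$. Therefore, the vectors $y_j=\tilde g_j-\nabla_u\varphi(\tilde x_j)$ satisfy

$$|y_j|+\varphi(\tilde x_j)\le Ce^{-j^3/C}.\tag{3.11}$$

*Step 2: an envelope of affine functions.* Let $\chi\in C^\infty(\mathbb R)$ be equal to $1$ near $0$, with support in $(-\frac12,\frac12)$. Put $\ell_j=\bar v\min(\tilde\alpha_{j-1},\tilde\alpha_j)$, with $\tilde\alpha_{-1}=1$, and

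$$G(t)=\sum_{j\ge0}\chi\Big(\frac{t-v_j}{\ell_j}\Big)\,y_j.$$

By (3.7) and (3.11), $\sum_j|y_j|\ell_j^{-p}<\infty$ for every $p$. Hence $G$ is $C^\infty$, with compact support. Since $v_j-v_{j+1}=\tilde\alpha_jv_j\ge\max(\ell_j,\ell_{j+1})$, the intervals $(v_j-\ell_j/2,v_j+\ell_j/2)$ are disjoint. Thus $G(v_j)=y_j$ and $G'(v_j)=0$.

Choose $\Delta>\sup_j|\tilde x_j|$ and $K>3\Delta\sup|G''|$, and define

$$F(u,v)=\max_{t\in\mathbb R}\Big\{K\big(tv-\tfrac12t^2\big)+G(t)^\top u\Big\}.$$

This function is convex, as a maximum of affine functions, and $|F(u,v)-Kv^2/2|\le|u|\sup|G|$. For $|u|<3\Delta$, the maximized expression is strongly concave in $t$. Its maximizer is then the unique root of $K(v-t)+G'(t)^\top u=0$, and $F$ is $C^\infty$ in this region by the implicit function theorem. When $v=v_j$, the root is $t=v_j$, so that

$$F(u,v_j)=\tfrac12Kv_j^2+y_j^\top u\qquad(|u|<3\Delta).\tag{3.12}$$

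*Step 3: extension.* Let $F_1(x)=K_1(|x|^2-2\Delta^2)$. For large $K_1$, we have $F_1<F-1$ when $|x|\le\Delta$ and $F_1>F+1$ when $|x|\ge2\Delta$. Take a convex $\psi\in C^\infty(\mathbb R)$ with $\psi(t)=\max(t,0)$ for $|t|\ge1$, and form the usual smoothed maximum $F_2=F+\psi(F_1-F)$.

The map $(a,b)\mapsto a+\psi(b-a)$ is convex and nondecreasing in each argument, so $F_2$ is convex. It equals $F$ near the ball $\{|x|\le\Delta\}$ and $F_1$ near the set $\{|x|\ge2\Delta\}$. It is therefore $C^\infty$, with a bounded Hessian.

Set $f_0=F_2+\varphi$. By (3.12), $\nabla_uf_0(\tilde x_j)=\tilde g_j$ and

$$f_0(\tilde x_j)=\tfrac12Kv_j^2+y_j^\top u_j+\varphi(\tilde x_j).$$

Since $v_j$ decreases, (3.11) and (3.7) give the inequality in (3.10). $\square$

### 3.4. Failure of the algorithm

It remains to make the backtracking return the prescribed step-sizes.

**THEOREM 3.4.** *Let $\beta,\omega_1,\omega_2\in(0,1)$ and $\mu>0$. Consider variant A with $N\ge5$, or variant B or C with $N\ge3$, for the constraint (3.1). There are a function $f\in C^\infty(\mathbb R^{N+1})$ and points $x_0$, $\bar x$ with the following properties.*

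(i) *The function $f$ is strictly convex and coercive. Its Hessian is bounded and is uniformly positive definite outside any neighborhood of $\bar x$. Problem (1.1) has a unique solution, which satisfies the second order sufficient conditions.*

(ii) *Let the algorithm start from $x_0$ with the standard tuning, $B_0=I$, $\sigma_0=2|\lambda(x_0)|$, and $0<\bar\sigma\le\sigma_0/4$. Then each search has at most two stages, the penalty parameter never changes, and all the points $x_k^i$ converge to $\bar x$. However, $c(\bar x)\neq0$.*

(iii) *Inequality (2.4) holds for all $k'\le k$. In variants A and B, this criterion therefore leaves the run unchanged.*

*Proof. Step 1: the function.* Let $W$ be the $C^2$ function that vanishes for $t\le0$ and satisfies

$$W''(t)=\exp\big(-[\log(1+1/t)]^{3/2}\big)\qquad(t>0).$$

As $t\downarrow0$, $W''$ and all its derivatives tend to zero, so $W$ is $C^\infty$. The function $W''$ is nondecreasing, with values in $[0,1]$. In particular, $W(t)\ge t^2W''(t/2)/8$ for $t>0$.

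The number $\eta=(1-q)/\beta-1$ is positive by the choice of $q$. We get $W(\eta q^j)\ge\exp(-C(j+1)^{3/2})$, so that, by (3.7),

$$\inf_j\,W(\eta q^j)/\tilde\alpha_j>0.\tag{3.13}$$

We take $x_0=\tilde x_0$ and

$$f(u,v)=f_0(u,v)+\Lambda v+\Lambda'W(e_1^\top u),$$

where $\Lambda>0$ and then $\Lambda'>0$ will be chosen large. Property (i) follows from Proposition 3.3 and $\bar v>0$. The last term of $f$ vanishes near each $\tilde x_j$. Hence $g(\tilde x_j)=\tilde g_j$, and $\sigma_0$ does not depend on $\Lambda'$.

*Step 2: acceptance of $\tilde\alpha_j$.* By (3.6), (3.7), and (3.10), there is a constant $C_0$, independent of $\Lambda$ and $\Lambda'$, such that

$$|\tilde g_j^\top\tilde h_j|+|\partial_vf_0(\tilde x_j)|\le C_0,\qquad f_0(\tilde x_{j+1})-f_0(\tilde x_j)\le C_0\tilde\alpha_j.$$

If $\Lambda\ge5C_0$, then

$$\sigma_0-\bar\sigma\ge\tfrac32(\Lambda-C_0)\ge\Lambda+C_0\ge|\lambda(\tilde x_j)|.$$

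Thus the penalty parameter is large enough at every $\tilde x_j$.

Write $\Theta=\Theta_{\sigma_0}$ and $\tilde d_j=(\tilde h_j,-v_j)$, so that $\tilde x_{j+1}=\tilde x_j+\tilde\alpha_j\tilde d_j$. We have

$$\big|\Theta'(\tilde x_j;\tilde d_j)+(\Lambda+\sigma_0)v_j\big|\le C_0,$$

$$\Theta(\tilde x_{j+1})-\Theta(\tilde x_j)\le\tilde\alpha_j\big(C_0-(\Lambda+\sigma_0)v_j\big).$$

Hence $\tilde\alpha_j$ satisfies (2.1) for all $j$ as soon as $(1-\omega_1)\Lambda\bar v\ge2C_0$. We fix $\Lambda$ accordingly.

*Step 3: rejection of the earlier trials.* For $\alpha=\tilde\alpha_j/\beta$, the first coordinate of $\tilde x_j+\alpha\tilde d_j$ is $\eta q^j$. The function $\Theta-\Lambda'W(e_1^\top u)$ is convex, so that

$$\frac{\Theta(\tilde x_j+\alpha\tilde d_j)-\Theta(\tilde x_j)}{\alpha}\ge\Theta'(\tilde x_j;\tilde d_j)+\Lambda'\beta\,\frac{W(\eta q^j)}{\tilde\alpha_j}.\tag{3.14}$$

The first term on the right is bounded independently of $j$ and $\Lambda'$. By (3.13), the right-hand side is positive for all $j$ when $\Lambda'$ is large. Since $\Theta$ is convex, the left-hand side is nondecreasing in $\alpha$. Every trial $\alpha\ge\tilde\alpha_j/\beta$ is therefore rejected.

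By induction, stage $j$ starts at $\tilde x_j$, uses $\tilde h_j$, and returns $\tilde\alpha_j$. This proves (ii), with $c(\bar x)=\bar v$.

*Step 4: the update criterion.* Let iteration $k$ begin with stage $j$, and put $s=\lfloor j/2\rfloor$. Then $|r_k|\le1$ and, by (3.6), for $k'\le k$,

$$|x_{k'}^1-x_{k'}|\,|t_k|\ge\frac{(1-q)^2q^{2j}}{\tilde\alpha_j}\ge\frac{(1-q)^2q^{4s+2-s^2}}{\varepsilon_0}\ge\frac{(1-q)^2q^6}{\varepsilon_0}.$$

Thus (iii) holds if $\varepsilon_0$ is taken at the outset below $\mu(1-q)^2q^6$. $\square$

### 3.5. Additional comments

The infeasible start is essential. From a point with $v=0$, variant A is the ordinary BFGS method applied to the strongly convex function $f(\cdot,0)$. Its steps satisfy the Wolfe conditions with the constants $\omega_1\omega_2$ and $\omega_2$, and it converges by [12].

Backtracking by a fixed factor is not essential. The experiments of [7] use safeguarded quadratic interpolation. By increasing $\Lambda'$, the quotients (3.14) can be made uniformly as large as desired. The minimizer of the interpolating quadratic is then below $\beta\alpha$ after each rejected trial $\alpha$, and its projection on $[\beta\alpha,\beta'\alpha]$ reproduces our trials.

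Gilbert [7, (3.11)] singled out $g'A^-=0$ as one of the conditions under which the pairs $(\gamma_k,\delta_k)$ are reliable, and asked for an update criterion based on these conditions. The examples show what a comparison of $|r_k|$ with $|t_k|$ can miss. The ratio $|r_k|/|t_k|$ tends to zero faster than any geometric sequence. Yet, by (3.12), apart from the flat term $\varphi$, the whole change in the reduced gradient comes from the transversal displacement.

## 4. Feasibility result

We return to the general problem (1.1) and to any tuning allowed in section 2. No convexity is assumed.

*Assumptions* 4.1.

(i) Every search terminates, the sequence $\{x_k\}$ is infinite, and all the points $x_k^i$ lie in a compact subset of $\Omega$.

(ii) The reduced displacements $\delta_k$ used in the updates are bounded.

The first proposition consists of standard line-search estimates. Its last part shows that (ii) follows from (i) in two cases. One is when $Z^-$ has a constant left inverse, as a constant basis or a variable elimination basis does. The other is when the points $x_k^i$ converge in $\Omega$.

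**PROPOSITION 4.2.** *Suppose that Assumption 4.1(i) holds.*

(a) *The sequence $\{\sigma_k\}$ is eventually constant, step 5 intervenes finitely often, and $\sum_k\sum_i\alpha_k^i\|c(x_k^i)\|<\infty$.*

(b) *Along any subsequence on which $\|c_k\|$ is bounded away from zero, $\tau_k^0|h_k|\to\infty$.*

(c) *If some matrix $E$ satisfies $|EZ^-(x_k^i)-I|\le\frac12$ for all $i$ and all large $k$, then Assumption 4.1(ii) holds.*

*Proof.* The multiplier estimates are bounded, each change of $\sigma_k$ at least doubles it, and each intervention of step 5 causes a change. This proves the first two claims in (a). The third follows by summing (2.1) and using (2.5), since $\Theta_\sigma$ is bounded on the compact set.

Suppose that (b) fails. Then there is a subsequence on which $\|c_k\|$ is bounded away from zero and $d_k^0$ is bounded. On it, for all $\alpha$ below a fixed positive number, $x_k+\alpha d_k^0\in\Omega$ and

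$$\Theta_{\sigma_k}(x_k+\alpha d_k^0)\le\Theta_{\sigma_k}(x_k)+\alpha\,\Theta'_{\sigma_k}(x_k;d_k^0)+C\alpha^2.$$

By (2.5), every trial below another fixed positive number is accepted. Hence $\alpha_k^0$ is bounded away from zero on the subsequence, which contradicts (a).

For (c), apply $E$ to $x_{k+1}-x_k^{l_k}=\sum_{i\ge l_k}\alpha_k^id_k^i$. This gives

$$\tfrac12|\delta_k|\le|E|\,|x_{k+1}-x_k^{l_k}|+C\sum_i\alpha_k^i\|c(x_k^i)\|,$$

and the right-hand side is bounded. $\square$

The question is now whether BFGS directions can tend to infinity while the displacements stay bounded. The next result concerns only the update formula. Its proof scales the direction by $1/\rho_k$, a quantity that already appears in Powell's analysis of exact line-searches [11].

**PROPOSITION 4.3.** *Let $g_k\in\mathbb R^N\setminus\{0\}$ and $a_k>0$. Let $\{B_k\}$ be generated from a symmetric positive definite matrix by (2.3), with $h_k=-B_k^{-1}g_k$, $\delta_k=a_kh_k$, and $\gamma_k=g_{k+1}-g_k$. Suppose that*

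$$R_k\ge1-\omega_2,\qquad|\delta_k|\le C,\qquad|\gamma_k|\le C|\delta_k|.\tag{4.1}$$

*If $|h_k|\to\infty$, then $N\ge5$ and $\{R_k\}$ is unbounded.*

*Proof.* Put

$$H_k=B_k^{-1},\qquad p_k=h_k/\rho_k,\qquad\bar H_k=H_k-\rho_kp_kp_k^\top.$$

Then $g_k^\top p_k=-1$, $\gamma_k^\top p_k=R_k$, $\bar H_kg_k=0$, and

$$\xi^\top\bar H_k\xi=\min_{t\in\mathbb R}\,(\xi+tg_k)^\top H_k(\xi+tg_k)\qquad(\xi\in\mathbb R^N).\tag{4.2}$$

In particular, $0\preceq\bar H_k\preceq H_k$.

Let $M\ge1$ be a large number, to be fixed later. After dropping finitely many terms, we may assume that $|h_k|\ge M$ for all $k\ge0$. Constants written $C$ do not depend on $M$, whereas those written $C_M$ may. In steps 1 and 2 we omit the index $k$ and write $+$ for $k+1$.

*Step 1: growth of $p_k$.* Let $\epsilon=a\rho$, so that $\delta=\epsilon p$, and let $V=I-p\gamma^\top/R$. Since $Vp=0$, the inverse form of (2.3) is

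$$H_+=V\bar HV^\top+\frac\epsilon Rpp^\top=\bar H-pz^\top-zp^\top+\Big(w+\frac\epsilon R\Big)pp^\top,\tag{4.3}$$

where $z=\bar H\gamma/R$ and $w=\gamma^\top\bar H\gamma/R^2\ge0$. We have $\bar Hg_+=Rz$, $z^\top g_+=Rw$, and $p^\top g_+=R-1$. With $y=wp-z$, it follows that

$$h_+=y-\frac{R-1}R\,\delta,\qquad\rho_+=w+\frac{(R-1)^2}R\,\epsilon\ge w.$$

By (4.1), $|h_+-y|\le C$. If $M$ is large, we therefore have $|h_+|/2\le|y|\le2|h_+|$.

Since $|z|^2\le|\bar H|w$, we get $|h_+|/2\le\rho_+|p|+(|\bar H|\rho_+)^{1/2}$. Division by $\rho_+=|h_+|/|p_+|$ gives

$$\frac{|p_+|}2\le|p|+\Big(\frac{|\bar H|\,|p_+|}{|h_+|}\Big)^{1/2}\le|p|+\frac{|p_+|}4+\frac{|\bar H|}M.$$

Hence

$$|p_+|\le4\big(|p|+|\bar H|/M\big).\tag{4.4}$$

*Step 2: two bounds on the growth of $\bar H_k$.* Substituting $z=wp-y$ in (4.3), we find

$$\bar H_+\preceq H_+=\bar H+py^\top+yp^\top-wpp^\top+\frac\epsilon Rpp^\top.$$

As $\epsilon|p|=|\delta|\le C$, this implies $|\bar H_+|\le|\bar H|+C|p|\,|h_+|$.

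Next, let $\xi\in\mathbb R^N$ and $t=p^\top\xi$. Then $p^\top(\xi+tg_+)=Rt$ and $V^\top(\xi+tg_+)=\xi+tg$. By (4.2), (4.3), and $\bar Hg=0$,

$$\xi^\top\bar H_+\xi\le(\xi+tg_+)^\top H_+(\xi+tg_+)=\xi^\top\bar H\xi+\epsilon R\,(p^\top\xi)^2.$$

This implies $|\bar H_+|\le|\bar H|+C|p|R$. Together, the two bounds give

$$|\bar H_+|\le|\bar H|+C|p|\min(R,|h_+|).\tag{4.5}$$

*Step 3: unboundedness of $R_k$.* Let $Q_k=|p_k|+|\bar H_k|/M$. By (4.4) and (4.5),

$$|p_{k+1}|\le4Q_k,\qquad Q_{k+1}\le\Big(5+\frac CM\min(R_k,|h_{k+1}|)\Big)Q_k.\tag{4.6}$$

By (2.6) and (4.1),

$$\det B_{k+1}\ge\frac{R_k|h_k|}C\det B_k,\qquad|B_{k+1}|\le|B_k|+C|p_k|.\tag{4.7}$$

The first inequality shows that $\det B_{k+1}/\det B_k\to\infty$. Since $\det B_k\le|B_k|^N$, the second shows that no geometric sequence bounds $\{|p_k|\}$. In view of (4.6), $\{R_k\}$ is unbounded.

*Step 4: the dimension.* We bound the minimum in (4.6) by the geometric mean and use $R_k|h_{k+1}|/M\ge1-\omega_2$. This gives

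$$Q_{k+1}^2\le\frac CM\,R_k|h_{k+1}|\,Q_k^2.$$

By (4.7), $\prod_{j=0}^{k-1}R_j|h_j|\le C^k\det B_k/\det B_0$. As $R_{k-1}|h_0|\ge1-\omega_2$, we obtain for $k\ge1$

$$|p_k|^2\le16\,Q_0^2\Big(\frac CM\Big)^{k-1}\prod_{j=0}^{k-2}R_j|h_{j+1}|\le C_M\Big(\frac CM\Big)^k\det B_k.$$

We now fix $M$ so large that

$$|p_k|^2\le C_M\,2^{-k}\det B_k.\tag{4.8}$$

Since $\{p_k\}$ is unbounded, there are infinitely many $k\ge1$ with $|p_k|=\max_{j\le k}|p_j|\ge1$. For these indices, (4.7) gives $|B_k|\le C_Mk|p_k|$. The smallest eigenvalue of $B_k$ is at most

$$\frac{h_k^\top B_kh_k}{|h_k|^2}=\frac1{|p_k|\,|h_k|}\le\frac1{|p_k|}.$$

Therefore $\det B_k\le C_Mk^{N-1}|p_k|^{N-2}$. If $N\le4$, this inequality and (4.8) give $1\le C_Mk^32^{-k}$ for infinitely many $k$, which is impossible. $\square$

We call an update criterion *permissive* if there is a constant $\mu_0>0$ such that it is met whenever $|r_k|\le\mu_0|t_k|$. The rule "always update" is permissive.

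**THEOREM 4.4.** *Under the hypotheses of section 2 and Assumptions 4.1, $\liminf\|c_k\|=0$ in each of the following cases:*

(i) *$N\le2$, with PLS or PLS-rst and any update criterion;*

(ii) *$N\le4$, with PLS and a permissive criterion;*

(iii) *$N$ is arbitrary, with PLS and a permissive criterion, and there is a constant $\omega_3$ such that $g_{k+1}^\top h_k\le\omega_3|g_k^\top h_k|$ at every update.*

*Proof.* Suppose that $\liminf\|c_k\|>0$. By Proposition 4.2, $|h_k|\to\infty$. Since $\{g_k\}$ is bounded, there are infinitely many updates, and $a_k=|\delta_k|/|h_k|\to0$ along them. The map $g$ is Lipschitz on the compact set. Hence, at every update with $|h_k|\ge1$,

$$|\gamma_k|\le C\sum_{i\ge l_k}\alpha_k^i\big(\tau_k^i|h_k|+1\big)\le C|\delta_k|,\tag{4.9}$$

where we used $\tau_k^i\ge\tau_{\min}$.

Consider case (i). By (2.6), every sufficiently late update at least doubles the determinant. Thus $\det B_k\to\infty$, and the sum of $1/\det B_k$ over the updates is finite. If $N=1$, (4.9) gives $B_{k+1}=\gamma_k/\delta_k\le C$, a contradiction. If $N=2$, then $\rho_k\ge|h_k|^2\det B_k/|B_k|$, and (2.6) and (4.9) give

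$$|B_{k+1}|\le|B_k|+Ca_k\frac{|h_k|^2}{\rho_k}\le|B_k|\Big(1+\frac{Ca_k}{\det B_k}\Big).$$

Hence $\{B_k\}$ is bounded, again a contradiction.

In cases (ii) and (iii), $|t_k|\to\infty$ and $\{r_k\}$ is bounded, so the criterion is eventually met. Step 5 eventually ceases to intervene. All late iterations therefore end with an update, in which $\gamma_k=g_{k+1}-g_k$. Proposition 4.3 shows that $N\ge5$ and that $\{R_k\}$ is unbounded. The first fact contradicts (ii). The second contradicts (iii), where $R_k\le1+\omega_3$. $\square$

When $c$ is affine, $\|c_k\|$ is nonincreasing and the conclusion becomes $c_k\to0$. When the points $x_k^i$ converge in $\Omega$, Assumptions 4.1 hold and, in the three cases, the limit is feasible. The dimensions in Theorem 3.4 are thus the least possible, even among nonconvex problems with any number of nonlinear constraints.

In variants B and C, the examples satisfy $|g_{k+1}^\top h_k|\le\omega_2|g_k^\top h_k|$ at every update. Consequently, neither (ii) nor (iii) extends to PLS-rst or to arbitrary update criteria.

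## 5. Conclusions

The reduced Wolfe conditions do not carry Powell's theorem over to infeasible starting points for the method of [7], even with one linear constraint. They do force feasibility in low dimension. When an update is requested at every iteration, convergence to an infeasible point of $\Omega$ is possible exactly from five degrees of freedom for PLS, and from three for PLS-rst. The second threshold also holds with the criterion (2.4), for any fixed $\mu$.

There is a simple safeguard. Parts (a) and (b) of Proposition 4.2 do not use the lower bound on the tangent scaling factors. Under Assumption 4.1(i), the choice $\tau_k^0=1/\max(1,|h_k|)$ therefore gives $c_k\to0$ for arbitrary positive definite matrices. This choice is outside the convergence analysis of [7], which keeps $\tau_k^0$ away from zero, and our argument says nothing about the limit of $g_k$.

Some questions remain open. The examples are $C^\infty$ but not analytic, and we have not shown that their behavior survives a perturbation of the starting point. We do not know whether Assumption 4.1(ii) can be removed. Finally, the criterion (2.4) need not be permissive, so that PLS without resetting, used with this criterion, is not settled for $N=3$ and $N=4$.
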